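\documentclass[11pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}

\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mG}{\mathbf{G}}

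\title{A Primal-Dual Type Algorithm with Low Complexity Iterations and the $O(1/t^{5/4})$ Convergence Rate for Large Scale Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies smooth convex programs with $n$ variables, $m$ nonlinear inequality constraints and a compact set constraint. Yu and Neely obtained objective error and constraint violations $O(1/t)$ from $t$ iterations, each made of one constraint evaluation, one Lagrangian gradient, one projection and $O(m+n)$ arithmetic operations. Later methods lower some of these four counts but, to our knowledge, none has a dimension-free rate with a better exponent when all four are charged. This paper gives a deterministic algorithm that does. Under the same assumptions and with the same total cost, its rate is $O(1/t^{5/4})$ in the large scale regime $t\leq m+n$, and $O(1/t^{7/6})$ for all $t$, $m$ and $n$. An extra factor $O(\log\log t)$ in the cost removes the Lagrange multipliers from both the assumptions and the bounds. The gain is paid for with memory: storing $O(r)$ vectors divides the leading error term by a factor of order $\sqrt{r}$.
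\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the convex program
\begin{align}
\text{minimize:}\quad & f(\vx) \label{eq:obj}\\
\text{subject to:}\quad & g_k(\vx)\leq 0,\quad k\in\{1,\ldots,m\}, \\
& \vx\in\X, \label{eq:set}
\end{align}
in which $\X\subseteq\mathbb{R}^n$ is compact and convex, and $f,g_1,\ldots,g_m$ are convex and continuously differentiable on $\X$. Write $\vg=[g_1,\ldots,g_m]^T$ and $N=n+m$. The Euclidean norm is $\Vert\cdot\Vert$, and $\mathcal{P}_{\X}$ is the Euclidean projection onto $\X$. The assumptions are those of Yu and Neely \cite{YN16}.

\begin{Assumption}[Basic Assumptions]\label{as:basic}~
\begin{itemize}
\item Problem \eqref{eq:obj}--\eqref{eq:set} has an optimal solution $\vx^\ast$.
\item On $\X$, the gradients $\nabla f$ and $\nabla g_k$ are Lipschitz continuous with moduli $L_f$ and $L_{g_k}$. Put $L_{\max}=\max_k L_{g_k}$.
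\item Constants $\beta,R>0$ satisfy $\Vert\vg(\vx)-\vg(\vx')\Vert\leq\beta\Vert\vx-\vx'\Vert$ and $\Vert\vx-\vx'\Vert\leq R$ whenever $\vx,\vx'\in\X$.
\end{itemize}
\end{Assumption}

\begin{Assumption}[Lagrange Multipliers]\label{as:dual}
Some $\vlam^\ast\geq\mathbf{0}$ satisfies $f(\vx)+(\vlam^\ast)^T\vg(\vx)\geq f(\vx^\ast)$ for all $\vx\in\X$.
\end{Assumption}

Assumption \ref{as:dual} is used only in Theorem \ref{thm:rate}.

\subsection{The Cost of Solving Large Scale Convex Programs}
An iteration count says little if the iterations can hide a large subproblem. All methods are therefore compared on the following scale.

\begin{Def}[Cost]\label{def:cost}
A computation has \emph{cost} $O(t)$ if, with absolute constants, it uses
\begin{enumerate}
\item $O(t)$ evaluations of $\vg$ at points of $\X$;
\item $O(t)$ Lagrangian gradients $\nabla f(\vx)+\sum_k y_k\nabla g_k(\vx)$, with $\vx\in\X$ and $\vy\geq\mathbf{0}$;
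\item $O(t)$ projections onto $\X$; and
\item $O(Nt)$ further arithmetic operations on real numbers, comparisons and square roots included.
\end{enumerate}
\end{Def}
A point $\vx\in\X$ is \emph{$\epsilon$-optimal} if $f(\vx)\leq f(\vx^\ast)+\epsilon$ and $g_k(\vx)\leq\epsilon$ for every $k$.

\subsection{The Virtual Queue Method}
The method of \cite{YN16} is recalled in Algorithm \ref{alg:old}. Its first $t$ iterations have cost $O(t)$.

\begin{algorithm}
\caption{The Method of Yu and Neely \cite{YN16}}\label{alg:old}
Take $\gamma>0$, $\vx(-1)\in\X$ and $Q_k(0)=\max\{0,-g_k(\vx(-1))\}$. For $t=0,1,\ldots$, compute
\begin{align*}
\vx(t)&=\mathcal{P}_{\X}\Big[\vx(t-1)-\gamma\nabla f(\vx(t-1))-\gamma\sum_k[Q_k(t)+g_k(\vx(t-1))]\nabla g_k(\vx(t-1))\Big],\\
Q_k(t+1)&=\max\{-g_k(\vx(t)),\ Q_k(t)+g_k(\vx(t))\}.
\end{align*}
The output after $t$ iterations is $\overline{\vx}(t)=\frac1t\sum_{\tau=0}^{t-1}\vx(\tau)$.
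\end{algorithm}

Let $C$ bound $\Vert\vg\Vert$ on $\X$, and let $\gamma$ be below a threshold determined by the problem constants and $\Vert\vlam^\ast\Vert$. The main theorem of \cite{YN16} states that
\begin{align}
f(\overline{\vx}(t))\leq f(\vx^\ast)+\frac{R^2}{2\gamma t},\qquad
g_k(\overline{\vx}(t))\leq\frac{2\Vert\vlam^\ast\Vert+R/\sqrt{\gamma}+C}{t}. \label{eq:old}
\end{align}
Thus an $\epsilon$-optimal point has cost $O(1/\epsilon)$.

\subsection{Later Methods}
The $O(1/t)$ rate is shared by linearized augmented Lagrangian and extrapolated primal-dual methods \cite{Xu21,HA21,BDL23}. Zhang and Lan \cite{ZL22} need only $O(1/\sqrt{\epsilon})$ evaluations of $\nabla f$ and of the full Jacobian of $\vg$. They then either solve subproblems over $\X$ with $m$ linear constraints, or spend $O(1/\epsilon)$ matrix-vector products and projections. Xu \cite{Xu22} combines cutting planes with the augmented Lagrangian to come close to $O(1/\sqrt{\epsilon})$, with a factor that grows at least linearly in $m$. Ouyang and Xu \cite{OX21} prove that $1/t$ is optimal in high dimension when the constraint residual is measured in the Euclidean norm. This leaves room for an improvement of \eqref{eq:old}, which bounds each constraint separately.

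Such room is known to exist in some query models. For bilinear games between a simplex and a ball or a second simplex, Karmarkar, O'Carroll and Sidford \cite{KOS25,KOS26} reduce the number of matrix-vector queries to $\tilde{O}(\epsilon^{-2/3})$, which nearly matches the lower bound of \cite{KS24}. This is the closest earlier work. It does not charge for the computation between queries, and \cite{KOS26} leaves running time improvements for future work. It also covers neither nonlinear constraints nor a general set $\X$. A related line of work \cite{BGMM26,Ou26,Lo26} finds faster query rates for minimization over the $\ell_1$ ball under Euclidean regularity.

\subsection{New Algorithm}
This paper lowers the exponent of the whole cost in Definition \ref{def:cost}.
\begin{itemize}
\item Under Assumptions \ref{as:basic} and \ref{as:dual}, cost $O(t)$ buys error $O(1/t^{5/4})$ if $t\leq m+n$, and error $O(1/t^{7/6})$ with no condition on $t$ (Theorem \ref{thm:rate}). The cost of an $\epsilon$-optimal point falls from $O(1/\epsilon)$ to $O(\epsilon^{-4/5})$ and $O(\epsilon^{-6/7})$, respectively.
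\item Under Assumption \ref{as:basic} alone, the same holds with an extra doubly logarithmic factor in the cost (Theorem \ref{thm:free}). The error bounds then involve only $\beta$, $R$, $L_f$ and $L_{\max}$.
\end{itemize}

The algorithm has a penalty parameter $D>0$, an integer memory size $r\geq1$ and an integer block length $B\geq1$. Define
\begin{align}
L&=L_f+DL_{\max}, & \eta&=\frac{15DB}{\beta R\sqrt{r}}, & M&=L+\eta\beta^2,\nonumber\\
A&=\frac{B(B+1)}{4M}, & \delta&=\frac{750D\beta R}{Br^{3/2}}+\frac{50LR^2}{B^2r}. \label{eq:param}
\end{align}
The number $\delta$ will be the final error. Let $\Y=\{\vy\in\mathbb{R}^m:\vy\geq\mathbf{0},\ \Vert\vy\Vert_1\leq D\}$. Fix $\vx^\circ\in\X$ and rescale primal-dual pairs by the affine bijection of $\mathbb{R}^N$
\begin{align}
\mathcal{T}(\vx,\vy)=\Big(\frac{\vx-\vx^\circ}{\sqrt{2A\delta}},\ \frac{\vy}{\sqrt{2\eta\delta}}\Big). \label{eq:T}
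\end{align}
The problem data are accessed only inside Algorithm \ref{alg:block}, which takes $B$ accelerated projected gradient steps on an augmented Lagrangian.

\begin{algorithm}
\caption{Gradient Block with Center $(\vu,\vq)\in\mathbb{R}^n\times\mathbb{R}^m$}\label{alg:block}
Write $\vy(\vx)=\mathcal{P}_{\Y}[\vq+\eta\vg(\vx)]$ and $\vd(\vx)=\nabla f(\vx)+\sum_k y_k(\vx)\nabla g_k(\vx)$. Set $\vx(0)=\vz(0)=\mathcal{P}_{\X}[\vu]$. For $j=1,\ldots,B$, compute
\begin{align*}
\tilde{\vx}(j)&=\tfrac{j-1}{j+1}\vx(j-1)+\tfrac{2}{j+1}\vz(j-1),\\
\vz(j)&=\mathcal{P}_{\X}\Big[\vu-\sum_{l=1}^{j}\tfrac{l}{2M}\vd(\tilde{\vx}(l))\Big],\\
\vx(j)&=\tfrac{j-1}{j+1}\vx(j-1)+\tfrac{2}{j+1}\vz(j).
\end{align*}
Return $\hat{\vx}=\vx(B)$, $\hat{\vz}=\vz(B)$ and $\hat{\vy}=\vy(\hat{\vx})$.
\end{algorithm}

The centers of the blocks are chosen by Algorithm \ref{alg:new}, a cutting plane method whose updates are all in closed form. Its \emph{state} has three parts:
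\begin{itemize}
\item a list of \emph{records} $(\va_i,b_i,\mu_i)$, each a halfspace $\{\vxi\in\mathbb{R}^N:\va_i^T\vxi\leq b_i\}$ with $\Vert\va_i\Vert=1$ and a multiplier $\mu_i>0$;
\item a diagonal matrix $\mP$ with entries in $\{0,1\}$, where coordinate $k$ is called \emph{frozen} if $P_{kk}=0$;
\item a positive definite matrix $\mS$.
\end{itemize}
The following quantities always refer to the current state:
\begin{gather}
s(\va)=\sqrt{\va^T\mS\va},\qquad w_i=\frac{\mu_i}{s(\va_i)},\qquad \mW=\mP+\sum_i w_i\va_i\va_i^T,\nonumber\\
\sigma(\va)=\sqrt{\va^T\mW^{-1}\va},\qquad \vp=-\sum_i\mu_i\va_i. \label{eq:state}
\end{gather}
When $N>r$, none of these $N\times N$ matrices is ever formed (Lemma \ref{lm:cost}). Below, $\ve_k$ is the $k$th coordinate vector.

\begin{algorithm}
\caption{New Algorithm}\label{alg:new}
Start from the empty list and $\mP=\mS=\mI$. Repeat the following round, and stop at the moment the list has $r$ records.
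\begin{itemize}
\item \emph{Query.} Compute
\begin{align}
\vth=\mW^{-1}\Big[\mP\vp+\sum_i w_i\Big(b_i-\frac{\sigma(\va_i)^2}{s(\va_i)}\Big)\va_i\Big] \label{eq:theta}
\end{align}
and run Algorithm \ref{alg:block} with center $\mathcal{T}^{-1}(\vth)$. Let $\rho=\Vert\vth-\mathcal{T}(\hat{\vz},\hat{\vy})\Vert$. If $\rho=0$, output $\overline{\vx}=\hat{\vx}$ and halt. Otherwise let $\va=[\vth-\mathcal{T}(\hat{\vz},\hat{\vy})]/\rho$.
\item \emph{Cut.} Compute $\vc=\mW^{-1}\va$, $\nu=1/(8\sigma(\va))$ and $h_i=-\nu\va_i^T\vc/s(\va_i)$. Multiply every $\mu_i$ by $1+h_i$. Append the \emph{cut record} $(\va,\va^T\vth,\nu)$, and store $\hat{\vx}$ and $\rho$ with it.
\item \emph{Freeze.} For each unfrozen $k>n$ with $p_k>1$, one at a time, append the record $(-\ve_k,1,s(\ve_k))$ and set $P_{kk}=0$.
\item \emph{Refresh.} Replace $\mS$ with $\mW^{-1}$.
\end{itemize}
With $\mathcal{C}$ the set of cut records and $\mu_i$ their final multipliers, output
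\[
\overline{\vx}=\frac{\sum_{i\in\mathcal{C}}(\mu_i/\rho_i)\hat{\vx}_i}{\sum_{i\in\mathcal{C}}\mu_i/\rho_i}.
\]
\end{algorithm}

The last $m$ coordinates of $\vp$ accumulate constraint residuals and play the part of the virtual queues. A quadratic Lyapunov function, as used in \cite{YN16}, would control only their Euclidean norm, at the scale $\sqrt{r}$. Freezing keeps each of them at most $3$. This is the source of the gain $\sqrt{r}$. Long blocks then make the cutting plane steps so rare that their arithmetic is absorbed by that of the gradient steps.

Several ingredients are borrowed. Algorithm \ref{alg:block} is an accelerated scheme of Nesterov and Tseng \cite{Ne05,Ts08}, used in place of a step of the proximal method of multipliers \cite{Ro76}. Halfspaces are derived from proximal steps in \cite{SS99}, and the multipliers of a cutting plane method serve as averaging weights in \cite{NOR10}. The Lyapunov function below comes from the dual of a regularized inscribed ellipsoid problem \cite{TKE88}. The refresh step is a regularized form of the iteration of Cohen and Peng \cite{CP15} for Lewis weights, which are used to build barriers in \cite{LS19}. Freezing coordinates at a threshold is familiar from discrepancy theory \cite{LM15}, and separate treatment of the few large coordinates of an $\ell_1$-bounded vector also drives \cite{Ou26}.

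\section{Preliminaries and Basic Analysis}
This section shows that each block yields a useful halfspace, and that each new record raises a Lyapunov function by a constant.

\subsection{Preliminaries}
The first lemma collects two textbook facts; see \cite{Be99} or \cite[Section II]{YN16}.

\begin{Lem}\label{lm:standard}
Let $h$ be a function on a convex set $\mathcal{Z}$, and let $\vz,\vz'\in\mathcal{Z}$.
\begin{enumerate}
\item If $\nabla h$ is Lipschitz continuous on $\mathcal{Z}$ with modulus $L_h$, then $h(\vz')\leq h(\vz)+\nabla h(\vz)^T(\vz'-\vz)+\frac{L_h}{2}\Vert\vz'-\vz\Vert^2$.
\item If $h$ is strongly convex with modulus $\alpha$ and $\vz$ minimizes $h$ over $\mathcal{Z}$, then $h(\vz')\geq h(\vz)+\frac{\alpha}{2}\Vert\vz'-\vz\Vert^2$.
\end{enumerate}
\end{Lem}

The second is a form of the Ball--Barthe determinant inequality \cite{Ba98}.

\begin{Lem}\label{lm:det}
Let $\mP\succeq\mathbf{0}$, $w_i\geq0$ and $\mW=\mP+\sum_iw_i\va_i\va_i^T\succ\mathbf{0}$. Put $\tau_i=w_i\va_i^T\mW^{-1}\va_i$. For all $\zeta_i>0$,
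\[
\log\det\Big(\mP+\sum_i\zeta_iw_i\va_i\va_i^T\Big)\geq\log\det\mW+\sum_i\tau_i\log\zeta_i .
\]
\end{Lem}
\begin{IEEEproof}
Write $\mP$ as a sum of positive semidefinite rank one matrices. By the Cauchy--Binet formula, the determinant on the left is a polynomial in the $\zeta_i$ with nonnegative coefficients. Its logarithm is therefore convex in the variables $\log\zeta_i$. The right side is the tangent plane of this convex function at the origin.
\end{IEEEproof}

\subsection{Properties of the Gradient Blocks}
Define the largest violation and the penalty function by
\[
v(\vx)=\max\{0,g_1(\vx),\ldots,g_m(\vx)\},\qquad F(\vx)=f(\vx)+Dv(\vx)=f(\vx)+\max_{\vy\in\Y}\vy^T\vg(\vx).
\]
For a block with center $(\vu,\vq)$, define the augmented Lagrangian
\[
\phi(\vx)=\max_{\vy\in\Y}\Big\{f(\vx)+\vy^T\vg(\vx)-\frac{1}{2\eta}\Vert\vy-\vq\Vert^2\Big\}\leq F(\vx).
\]
The maximizer is the vector $\vy(\vx)$ of Algorithm \ref{alg:block}. By part 2 of Lemma \ref{lm:standard}, all $\vx\in\X$ and $\vy\in\Y$ satisfy
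\begin{align}
f(\vx)+\vy^T\vg(\vx)-\frac{1}{2\eta}\Vert\vy-\vq\Vert^2\leq\phi(\vx)-\frac{1}{2\eta}\Vert\vy-\vy(\vx)\Vert^2. \label{eq:concave}
\end{align}

\begin{Lem}\label{lm:smooth}
For all $\vx,\vx'\in\X$, we have $0\leq\phi(\vx')-\phi(\vx)-\vd(\vx)^T(\vx'-\vx)\leq\frac{M}{2}\Vert\vx'-\vx\Vert^2$.
\end{Lem}
\begin{IEEEproof}
Fix $\vx$ and let $h(\cdot)=f(\cdot)+\vy(\vx)^T\vg(\cdot)$. This function is convex, its gradient is Lipschitz continuous with modulus $L$, and $\nabla h(\vx)=\vd(\vx)$. Using $\vy(\vx)$ in the maximum that defines $\phi(\vx')$ gives $\phi(\vx')\geq\phi(\vx)+h(\vx')-h(\vx)$. The first inequality follows by convexity. For the second, put $\vy'=\vy(\vx')$. Then
\begin{align*}
\phi(\vx')&\overset{(a)}{\leq}\phi(\vx)+h(\vx')-h(\vx)+[\vy'-\vy(\vx)]^T[\vg(\vx')-\vg(\vx)]-\frac{1}{2\eta}\Vert\vy'-\vy(\vx)\Vert^2\\
&\overset{(b)}{\leq}\phi(\vx)+\vd(\vx)^T(\vx'-\vx)+\frac{L}{2}\Vert\vx'-\vx\Vert^2+\frac{\eta}{2}\Vert\vg(\vx')-\vg(\vx)\Vert^2,
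\end{align*}
where (a) uses \eqref{eq:concave} with $\vy=\vy'$, and (b) uses part 1 of Lemma \ref{lm:standard} and Young's inequality. The last term is at most $\frac{\eta\beta^2}{2}\Vert\vx'-\vx\Vert^2$.
\end{IEEEproof}

\begin{Lem}\label{lm:block}
Run Algorithm \ref{alg:block} with any center $(\vu,\vq)$, and let $\vth=\mathcal{T}(\vu,\vq)$. For all $\vx\in\X$ and $\vy\in\Y$, the point $\vxi=\mathcal{T}(\vx,\vy)$ satisfies
\[
f(\hat{\vx})+\vy^T\vg(\hat{\vx})-F(\vx)\leq\delta\big[\Vert\vxi-\vth\Vert^2-\Vert\vxi-\mathcal{T}(\hat{\vz},\hat{\vy})\Vert^2\big].
\]
\end{Lem}
\begin{IEEEproof}
All points $\vx(j)$, $\tilde{\vx}(j)$ and $\vz(j)$ lie in $\X$. Let $\alpha_j=\frac{j}{2M}$ and $A_j=\sum_{l\leq j}\alpha_l=\frac{j(j+1)}{4M}$, so that $\alpha_j/A_j=\frac{2}{j+1}$, $A_j\geq M\alpha_j^2$ and $A_B=A$. Define
\[
\ell_j(\vx)=\phi(\tilde{\vx}(j))+\vd(\tilde{\vx}(j))^T[\vx-\tilde{\vx}(j)],\qquad
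\psi_j(\vx)=\frac12\Vert\vx-\vu\Vert^2+\sum_{l=1}^j\alpha_l\ell_l(\vx).
\]
By Lemma \ref{lm:smooth}, $\ell_j\leq\phi$ on $\X$. The function $\psi_j$ is strongly convex with modulus $1$, and $\vz(j)$ minimizes it over $\X$. We claim that $\psi_j(\vz(j))\geq A_j\phi(\vx(j))$. This holds for $j=0$ because $A_0=0$. If it holds for $j-1$, then
\begin{align*}
\psi_j(\vz(j))&\overset{(a)}{\geq}A_{j-1}\ell_j(\vx(j-1))+\alpha_j\ell_j(\vz(j))+\frac12\Vert\vz(j)-\vz(j-1)\Vert^2\\
&\overset{(b)}{=}A_j\ell_j(\vx(j))+\frac{A_j^2}{2\alpha_j^2}\Vert\vx(j)-\tilde{\vx}(j)\Vert^2\overset{(c)}{\geq}A_j\phi(\vx(j)),
\end{align*}
where (a) combines part 2 of Lemma \ref{lm:standard} for $\psi_{j-1}$, the induction hypothesis and $\ell_j\leq\phi$; (b) uses the definitions of $\vx(j)$ and $\tilde{\vx}(j)$; and (c) uses $A_j\geq M\alpha_j^2$ and Lemma \ref{lm:smooth}.

Taking $j=B$, and using part 2 of Lemma \ref{lm:standard} together with $\ell_l\leq\phi\leq F$, gives
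\[
\phi(\hat{\vx})\leq F(\vx)+\frac{1}{2A}\big[\Vert\vx-\vu\Vert^2-\Vert\vx-\hat{\vz}\Vert^2\big].
\]
Inequality \eqref{eq:concave} at the point $\hat{\vx}$ reads
\[
f(\hat{\vx})+\vy^T\vg(\hat{\vx})\leq\phi(\hat{\vx})+\frac{1}{2\eta}\big[\Vert\vy-\vq\Vert^2-\Vert\vy-\hat{\vy}\Vert^2\big].
\]
Add the two inequalities and apply \eqref{eq:T}.
\end{IEEEproof}

\subsection{Properties of the State}

\begin{Lem}\label{lm:state}
Algorithm \ref{alg:new} is well defined and has the following properties.
\begin{enumerate}
\item At the start of each round, $\frac12\mS\preceq\mW^{-1}\preceq2\mS$, and $p_k\leq1$ for all unfrozen $k>n$.
\item In each cut step, $|h_i|\leq\sqrt2/8$ for all $i$, and $\vp$ changes to $\vp-\nu\mP\vc$.
\item After every cut, freeze or refresh, all $\mu_i$ are positive, $\mW$ and $\mS$ are positive definite, and $p_k\leq3$ for all $k>n$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
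The initial state satisfies the conditions in parts 1 and 3. Suppose they hold at the start of a round, and let $\mW,\mS,\mP,\vp$ denote the values at that time. Then
\begin{align}
s(\cdot)/\sqrt2\leq\sigma(\cdot)\leq\sqrt2\,s(\cdot). \label{eq:norms}
\end{align}

\emph{Cut.} The Cauchy--Schwarz inequality gives $|\va_i^T\vc|\leq\sigma(\va_i)\sigma(\va)$. Hence $|h_i|\leq\sqrt2/8$ by \eqref{eq:norms}, and the multipliers stay positive. The change in $\vp$ is
\[
-\sum_i\mu_ih_i\va_i-\nu\va=\nu(\mW-\mP)\vc-\nu\va=-\nu\mP\vc .
\]
So frozen coordinates of $\vp$ do not move, and each other coordinate moves by at most $\nu\Vert\mP\vc\Vert\leq\nu\sqrt{\vc^T\mW\vc}=1/8$. The matrix $\mW$ becomes
\begin{align}
\mW'=\widetilde{\mW}+\frac{\nu}{s(\va)}\va\va^T,\qquad\text{where}\quad \widetilde{\mW}=\mP+\sum_i(1+h_i)w_i\va_i\va_i^T. \label{eq:Wprime}
\end{align}
The bound on $h_i$, the inequality $\va\va^T\preceq\sigma(\va)^2\mW$ and \eqref{eq:norms} give
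\begin{align}
\Big(1-\frac{\sqrt2}{8}\Big)\mW\preceq\widetilde{\mW}\preceq\Big(1+\frac{\sqrt2}{8}\Big)\mW,\qquad \frac{\nu}{s(\va)}\va\va^T\preceq\frac{\sqrt2}{8}\mW. \label{eq:Wtilde}
\end{align}
In particular, $\frac12\mW\preceq\mW'\preceq2\mW$.

\emph{Freeze.} The record for coordinate $k$ has weight $w_i=1$. It replaces the term $\ve_k\ve_k^T$ removed from $\mP$, so $\mW'$ is unchanged. The only change in $\vp$ is that $p_k$ grows by $s(\ve_k)$. Since $k$ was unfrozen at the start of the round, $\mW\succeq\ve_k\ve_k^T$. This gives $\sigma(\ve_k)\leq1$ at that time, and so $s(\ve_k)\leq\sqrt2$. The frozen value of $p_k$ is thus at most $9/8+\sqrt2<3$. Once the step is complete, every unfrozen $k>n$ has $p_k\leq1$.

\emph{Refresh.} The vector $\vp$ is unchanged. The new matrix $\mS^+=(\mW')^{-1}$ satisfies $\frac14\mS\preceq\mS^+\preceq4\mS$. Each $s(\va_i)$, and hence each $w_i$, therefore changes by a factor in $[\frac12,2]$. The resulting matrix $\mW^+$ satisfies $\frac12\mW'\preceq\mW^+\preceq2\mW'$, that is, $\frac12\mS^+\preceq(\mW^+)^{-1}\preceq2\mS^+$. This completes the induction.
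\end{IEEEproof}

\subsection{Properties of the Drift}
Define the Lyapunov function of a state by
\begin{align}
\Phi=-\sum_i\mu_ib_i-\frac12\Vert\mP\vp\Vert^2+\log\det\mW+\frac12\log\det\mS+N-\frac12\tr\big(\mP(\mS+\mI)\big). \label{eq:Phi}
\end{align}
It vanishes in the initial state. The \emph{drift} $\Delta$ of a step is the resulting change in $\Phi$.

\begin{Lem}\label{lm:drift}
A cut has drift at least $1/25$, freezing one coordinate has drift at least $1/2$, and a refresh has nonnegative drift. Consequently, $\Phi\geq r/25$ when the list has $r$ records.
\end{Lem}
\begin{IEEEproof}
In each case, all symbols refer to the state just before the step, and $\tau_i=w_i\sigma(\va_i)^2$.

\emph{Cut.} By part 2 of Lemma \ref{lm:state}, the first two terms of \eqref{eq:Phi} change by
\begin{align}
-\nu\va^T\vth+\nu\sum_iw_ib_i\va_i^T\vc+\nu\vp^T\mP\vc-\frac{\nu^2}{2}\Vert\mP\vc\Vert^2. \label{eq:drift1}
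\end{align}
The only other term that changes is $\log\det\mW$. With the notation of \eqref{eq:Wprime},
\begin{align}
\log\frac{\det\widetilde{\mW}}{\det\mW}\overset{(a)}{\geq}\sum_i\tau_i(h_i-h_i^2)
\overset{(b)}{\geq}-\nu\sum_iw_i\frac{\sigma(\va_i)^2}{s(\va_i)}\va_i^T\vc-2\nu^2\sum_iw_i(\va_i^T\vc)^2, \label{eq:drift2}
\end{align}
where (a) uses Lemma \ref{lm:det} and $\log(1+h)\geq h-h^2$ for $|h|\leq\frac12$, and (b) uses the definition of $h_i$ and \eqref{eq:norms}. By \eqref{eq:Wtilde} and \eqref{eq:norms},
\begin{align}
\log\frac{\det\mW'}{\det\widetilde{\mW}}=\log\Big(1+\frac{\nu\,\va^T\widetilde{\mW}^{-1}\va}{s(\va)}\Big)
\geq\log\Big(1+\frac{\sigma(\va)}{(8+\sqrt2)s(\va)}\Big)\geq\log\Big(1+\frac{1}{8\sqrt2+2}\Big)>0.072. \label{eq:drift3}
\end{align}
By the choice \eqref{eq:theta} of $\vth$, the terms of \eqref{eq:drift1} and \eqref{eq:drift2} that are linear in $\nu$ add up to $-\nu\va^T\vth+\nu\vc^T\mW\vth=0$. The quadratic terms add up to at least
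\[
-2\nu^2\Big[\vc^T\mP\vc+\sum_iw_i(\va_i^T\vc)^2\Big]=-2\nu^2\vc^T\mW\vc=-2\nu^2\sigma(\va)^2=-\frac1{32}.
\]
Together with \eqref{eq:drift3}, this gives $\Delta\geq0.072-1/32>1/25$.

\emph{Freeze.} The matrices $\mW$ and $\mS$ are unchanged, and $\mP\vp$ loses its $k$th coordinate. Hence
\[
\Delta=-s(\ve_k)+\frac12p_k^2+\frac12\big[s(\ve_k)^2+1\big]\geq\frac12p_k^2>\frac12 .
\]

\emph{Refresh.} Let $\mG=\mW^{1/2}\mS\mW^{1/2}$, $\widetilde{\mP}=\mW^{-1/2}\mP\mW^{-1/2}$ and $\tilde{\va}_i=\mW^{-1/2}\va_i/\sigma(\va_i)$. The $\tilde{\va}_i$ are unit vectors, and
\begin{align}
\sum_i\tau_i\tilde{\va}_i\tilde{\va}_i^T=\mI-\widetilde{\mP}. \label{eq:iso}
\end{align}
The step multiplies $w_i$ by $s(\va_i)/\sigma(\va_i)=(\tilde{\va}_i^T\mG\tilde{\va}_i)^{1/2}$. It lowers $\log\det\mS$ by $\log\det\mG=\tr\log\mG$, and it changes $\tr(\mP\mS)$ from $\tr(\widetilde{\mP}\mG)$ to $\tr\widetilde{\mP}$. Therefore
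\begin{align*}
2\Delta&\overset{(a)}{\geq}\sum_i\tau_i\log(\tilde{\va}_i^T\mG\tilde{\va}_i)-\tr\log\mG+\tr\big(\widetilde{\mP}(\mG-\mI)\big)\\
&\overset{(b)}{\geq}\tr\big(\widetilde{\mP}(\mG-\mI-\log\mG)\big)\overset{(c)}{\geq}0,
\end{align*}
where (a) uses Lemma \ref{lm:det}; (b) uses Jensen's inequality $\log(\tilde{\va}_i^T\mG\tilde{\va}_i)\geq\tilde{\va}_i^T(\log\mG)\tilde{\va}_i$ and \eqref{eq:iso}; and (c) holds because $\widetilde{\mP}$ and $\mG-\mI-\log\mG$ are positive semidefinite.
\end{IEEEproof}

\subsection{Properties from Weak Duality}

\begin{Lem}\label{lm:upper}
Let $\vxi=(\vxi_x,\vxi_y)\in\mathbb{R}^n\times\mathbb{R}^m$ with $\vxi_y\geq\mathbf{0}$. Every state of Algorithm \ref{alg:new} satisfies
\[
\Phi\leq\sum_{i\in\mathcal{C}}\mu_i(\va_i^T\vxi-b_i+1)+\frac12\Vert\vxi_x\Vert^2+3\Vert\vxi_y\Vert_1 .
\]
\end{Lem}
\begin{IEEEproof}
We have
\begin{align*}
\log\det\mW+\frac12\log\det\mS+N&\overset{(a)}{\leq}\tr(\mS^{1/2}\mW)=\tr(\mP\mS^{1/2})+\sum_i\mu_i\frac{\va_i^T\mS^{1/2}\va_i}{\Vert\mS^{1/2}\va_i\Vert}\\
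&\overset{(b)}{\leq}\frac12\tr\big(\mP(\mS+\mI)\big)+\sum_i\mu_i,
\end{align*}
where (a) applies $1+\log\zeta\leq\zeta$ to the eigenvalues of $\mS^{1/4}\mW\mS^{1/4}$, and (b) uses $2\mS^{1/2}\preceq\mS+\mI$ and $\Vert\va_i\Vert=1$. Substituting into \eqref{eq:Phi} and recalling the definition of $\vp$ gives
\[
\Phi\leq\sum_i\mu_i(1-b_i)-\frac12\Vert\mP\vp\Vert^2=\sum_i\mu_i(\va_i^T\vxi-b_i+1)+\vp^T\vxi-\frac12\Vert\mP\vp\Vert^2 .
\]
The record of a frozen coordinate $k$ contributes $-\mu_i\xi_k\leq0$ to the sum and can be dropped. A coordinate $k\leq n$ is never frozen, and $p_k\xi_k-\frac12p_k^2\leq\frac12\xi_k^2$. For $k>n$, part 3 of Lemma \ref{lm:state} gives $p_k\xi_k\leq3\xi_k$.
\end{IEEEproof}

\section{Convergence Rate Analysis of Algorithm \ref{alg:new}}
This section bounds the error and the cost in terms of $r$ and $B$, and then balances the two.

\subsection{An Upper Bound of the Penalty Function}

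\begin{Thm}\label{thm:penalty}
Under Assumption \ref{as:basic}, for any $D>0$ and integers $r,B\geq1$, the output of Algorithm \ref{alg:new} lies in $\X$ and satisfies
\[
f(\overline{\vx})+Dv(\overline{\vx})\leq f(\vx^\ast)+\delta,\qquad\text{where}\quad\delta=\frac{750D\beta R}{Br^{3/2}}+\frac{50LR^2}{B^2r}.
\]
\end{Thm}
\begin{IEEEproof}
Fix $\vy\in\Y$ and let $\vxi=\mathcal{T}(\vx^\ast,\vy)$. Note that $F(\vx^\ast)=f(\vx^\ast)$. Define the convex function $E(\vx)=f(\vx)+\vy^T\vg(\vx)-f(\vx^\ast)$. Since $\vy$ is arbitrary and $\overline{\vx}$ does not depend on it, it suffices to show $E(\overline{\vx})\leq\delta$. If the algorithm halts with $\rho=0$, Lemma \ref{lm:block} gives $E(\overline{\vx})\leq0$. So assume that the list reaches $r$ records. The first of them is a cut record, so $\mathcal{C}$ is nonempty.

Let $i\in\mathcal{C}$ be created at the query point $\vth_i$. In that round, $\mathcal{T}(\hat{\vz},\hat{\vy})=\vth_i-\rho_i\va_i$ and $b_i=\va_i^T\vth_i$. Lemma \ref{lm:block} and the inequality $2\rho_i-\rho_i^2\leq1$ give
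\begin{align}
E(\hat{\vx}_i)\leq-\delta\big[2\rho_i(\va_i^T\vxi-b_i)+\rho_i^2\big]\leq\delta-2\delta\rho_i(\va_i^T\vxi-b_i+1). \label{eq:cut}
\end{align}
By \eqref{eq:param}, $MR^2/B^2=r\delta/50$ and $2\eta\delta\geq(150D/r)^2$. Hence
\[
\frac12\Vert\vxi_x\Vert^2\leq\frac{R^2}{4A\delta}\leq\frac{MR^2}{B^2\delta}=\frac{r}{50},\qquad
3\Vert\vxi_y\Vert_1\leq\frac{3D}{\sqrt{2\eta\delta}}\leq\frac{r}{50}.
\]
The final state has $\Phi\geq r/25$ by Lemma \ref{lm:drift}. Lemma \ref{lm:upper} therefore yields
\[
\sum_{i\in\mathcal{C}}\mu_i(\va_i^T\vxi-b_i+1)\geq0 .
\]
Multiplying \eqref{eq:cut} by $\mu_i/\rho_i>0$ and summing over $\mathcal{C}$ now gives $\sum_{i\in\mathcal{C}}(\mu_i/\rho_i)[E(\hat{\vx}_i)-\delta]\leq0$. By Jensen's inequality, $E(\overline{\vx})\leq\delta$. Finally, $\overline{\vx}$ is a convex combination of points of $\X$.
\end{IEEEproof}

\subsection{Computation and Storage}

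\begin{Lem}\label{lm:cost}
The gradient blocks of Algorithm \ref{alg:new} have total cost $O(rB)$. The rest of the algorithm can be carried out with $O(r^2N+r^2\min\{r,N\}^2)$ arithmetic operations. The storage is $O(rN)$ numbers.
\end{Lem}
\begin{IEEEproof}
There are at most $r$ rounds. A block uses $B$ Lagrangian gradients, $B+1$ evaluations of $\vg$, and $B+1$ projections onto each of $\X$ and $\Y$. The sum that defines $\vz(j)$ is updated incrementally. The projection of a vector onto $\Y$ is its positive part if that lies in $\Y$, and otherwise is its projection onto the simplex $\{\vy\geq\mathbf{0}:\sum_ky_k=D\}$. The latter takes $O(m)$ operations \cite{Br84}. This proves the first claim.

If $N\leq r$, form the matrices in \eqref{eq:state} explicitly. Outside its block, each round then takes $O(rN^2)$ operations, and the storage is $O(rN)$.

Now let $N>r$. Store the matrix $\mathbf{U}$ with rows $\va_i^T$ and the Gram matrix $\mathbf{K}=\mathbf{U}\mathbf{U}^T$. Appending a record updates both in $O(rN)$ operations. Since $\mI-\mP=\sum_{i\notin\mathcal{C}}\va_i\va_i^T$, we have $\mW=\mI+\mathbf{U}^T\mathbf{H}\mathbf{U}$, where $\mathbf{H}$ is diagonal with entries $w_i$ for $i\in\mathcal{C}$ and $w_i-1$ for $i\notin\mathcal{C}$. The matrix $\mI+\mathbf{H}\mathbf{K}$ has determinant $\det\mW>0$, and direct multiplication shows that
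\[
\mW^{-1}=\mI-\mathbf{U}^T\mathbf{Z}\mathbf{U},\qquad\mathbf{Z}=(\mI+\mathbf{H}\mathbf{K})^{-1}\mathbf{H}.
\]
Here $\mathbf{Z}$ has order at most $r$ and is found in $O(r^3)$ operations. It is needed twice per round, for the query and for the refresh. The matrix $\mS$ is an earlier value of $\mW^{-1}$, so it is kept in the same form, with its small matrix padded by zeros as the list grows.

A product of $\mW^{-1}$ or $\mS$ with a vector takes $O(rN)$ operations. The numbers $\sigma(\va_i)^2$ are the diagonal entries of $\mathbf{K}-\mathbf{K}\mathbf{Z}\mathbf{K}$, and the numbers $s(\va_i)^2$ are obtained in the same way, in $O(r^3)$ operations altogether. Given these, $\vp$, $\vth$, $\vc$ and all the $h_i$ take $O(rN)$ operations. So each round takes $O(rN+r^3)$ operations, plus $O(rN)$ for each record it appends. The total is $O(r^2N+r^4)$, and the storage is $O(rN+r^2)=O(rN)$.
\end{IEEEproof}

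\subsection{Convergence Rate of Algorithm \ref{alg:new}}
For an integer budget $t\geq1$, choose
\begin{align}
\kappa=\begin{cases}1/2,& t\leq m+n,\\ 1/3,& t>m+n,\end{cases}\qquad r=\lfloor t^{\kappa}\rfloor,\qquad B=\lfloor t/r\rfloor, \label{eq:choice}
\end{align}
and define
\[
\mathcal{E}(t,D)=\frac{2200\,D\beta R}{t^{1+\kappa/2}}+\frac{200\,(L_f+DL_{\max})R^2}{t^{2-\kappa}} .
\]
The two exponents are $5/4$ and $3/2$ in the first case of \eqref{eq:choice}, and $7/6$ and $5/3$ in the second.

\begin{Lem}\label{lm:balance}
With the choice \eqref{eq:choice} and any $D>0$, Algorithm \ref{alg:new} has cost $O(t)$, and $\delta\leq\mathcal{E}(t,D)$.
\end{Lem}
\begin{IEEEproof}
We have $rB\leq t$ and $r^2N\leq tN$. If $t\leq N$, then $r^4\leq t^2\leq tN$. If $t>N$, then $r^2\min\{r,N\}^2\leq r^3N\leq tN$. So the cost is $O(t)$ by Lemma \ref{lm:cost}. Since $B\geq t/(2r)$,
\begin{align}
\delta\leq\frac{1500D\beta R}{t\sqrt{r}}+\frac{200\,rLR^2}{t^2}. \label{eq:tradeoff}
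\end{align}
It remains to use $t^\kappa/2\leq r\leq t^\kappa$ and $1500\sqrt2<2200$.
\end{IEEEproof}

\begin{Thm}[Objective Value and Constraint Violations]\label{thm:rate}
Let Assumptions \ref{as:basic} and \ref{as:dual} hold, and let $D\geq\Vert\vlam^\ast\Vert_1+1$. For every integer $t\geq1$, Algorithm \ref{alg:new} with the choice \eqref{eq:choice} has cost $O(t)$ and returns $\overline{\vx}\in\X$ with
\[
f(\overline{\vx})\leq f(\vx^\ast)+\mathcal{E}(t,D),\qquad g_k(\overline{\vx})\leq\mathcal{E}(t,D)\quad\text{for all }k\in\{1,\ldots,m\}.
\]
Thus the error is $O(1/t^{5/4})$ for $t\leq m+n$ and $O(1/t^{7/6})$ for all $t$.
\end{Thm}
\begin{IEEEproof}
The cost and the objective bound follow from Lemma \ref{lm:balance}, Theorem \ref{thm:penalty} and $v\geq0$. Assumption \ref{as:dual} gives $f(\overline{\vx})\geq f(\vx^\ast)-\Vert\vlam^\ast\Vert_1v(\overline{\vx})$. Combined with Theorem \ref{thm:penalty}, this yields $(D-\Vert\vlam^\ast\Vert_1)v(\overline{\vx})\leq\delta$, so $v(\overline{\vx})\leq\delta\leq\mathcal{E}(t,D)$.
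\end{IEEEproof}

\begin{Rem}
The budget need not be known in advance: running the algorithm with $t=1,2,4,\ldots$ changes only the constants. If memory is limited, any smaller $r$ may be used with $B=\lfloor t/r\rfloor$. The cost is still $O(t)$, the storage is $O(r(m+n))$, and the error is bounded by \eqref{eq:tradeoff}.
\end{Rem}

\subsection{Implementation without Lagrange Multipliers}
Like \eqref{eq:old}, Theorem \ref{thm:rate} requires a bound on a multiplier. It also uses $\Vert\vlam^\ast\Vert_1$, which can be as large as $\sqrt{m}\Vert\vlam^\ast\Vert$. Both drawbacks disappear if we search over $D$ and mix the outputs for two neighboring values, a standard device in Lagrangian relaxation (see, e.g., \cite{JV01}).

Let $V=R\Vert\nabla f(\vx^\circ)\Vert+L_fR^2$. By convexity, every $\vx\in\X$ satisfies
\begin{align}
f(\vx^\ast)-f(\vx)\leq\nabla f(\vx^\ast)^T(\vx^\ast-\vx)\leq V. \label{eq:V}
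\end{align}

\begin{Thm}\label{thm:free}
Let Assumption \ref{as:basic} hold. For every integer $t\geq1$, a deterministic computation of cost
\[
O\Big(t\log\log\Big(16+t+\frac{V}{\beta R}\Big)\Big)
\]
returns $\overline{\vx}\in\X$ with
\[
f(\overline{\vx})\leq f(\vx^\ast)+\mathcal{E}(t,1),\qquad g_k(\overline{\vx})\leq4\,\mathcal{E}(t,1)\quad\text{for all }k\in\{1,\ldots,m\}.
\]
\end{Thm}
\begin{IEEEproof}
Put $\epsilon=\mathcal{E}(t,1)$. For $j\geq0$, let $\vx_j$ be the output of Algorithm \ref{alg:new} with $D=2^j$ and the choice \eqref{eq:choice}, and let $v_j=v(\vx_j)$. Since $\mathcal{E}(t,D)\leq D\epsilon$ for $D\geq1$, Theorem \ref{thm:penalty} and Lemma \ref{lm:balance} give
\begin{align}
f(\vx_j)-f(\vx^\ast)\leq2^j(\epsilon-v_j). \label{eq:search}
\end{align}
If $v_0\leq2\epsilon$, return $\vx_0$. Otherwise, let $J$ be the least positive integer with $2^J\epsilon\geq V$. By \eqref{eq:V} and \eqref{eq:search}, $v_J\leq\epsilon+V/2^J\leq2\epsilon$.

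Bisect $\{0,\ldots,J\}$, keeping a left endpoint with $v_j>2\epsilon$ and a right endpoint with $v_j\leq2\epsilon$. This requires no monotonicity of $v_j$. After at most $2+\lceil\log_2J\rceil$ runs in total, it finds $j$ with $v_j>2\epsilon\geq v_{j+1}$. Return
\[
\overline{\vx}=\omega\vx_j+(1-\omega)\vx_{j+1},\qquad\omega=\frac{2\epsilon}{v_j+\epsilon}\in(0,1).
\]
By convexity and \eqref{eq:search},
\begin{align*}
f(\overline{\vx})-f(\vx^\ast)&\leq2^j\big[\omega(\epsilon-v_j)+2(1-\omega)\epsilon\big]=0,\\
v(\overline{\vx})&\leq\omega v_j+2(1-\omega)\epsilon\leq4\epsilon .
\end{align*}
Each run has cost $O(t)$. Since $\epsilon\geq\beta R/t^{5/4}$, we have $J=O(\log(16+t+V/(\beta R)))$, which gives the stated cost.
\end{IEEEproof}

\section{Conclusion}
The $O(1/t)$ rate of \cite{YN16} is not the best that low complexity iterations can achieve. For general smooth convex programs, with gradients, constraint evaluations, projections and arithmetic all counted, the rate improves to $O(1/t^{5/4})$ when $t\leq m+n$ and to $O(1/t^{7/6})$ in every dimension. Lagrange multipliers are unnecessary if a doubly logarithmic factor in the cost is allowed.

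These are worst case bounds in exact arithmetic. The absolute constants are large and have not been optimized, and no numerical experiments are reported. The new algorithm also stores up to $O(\sqrt{t})$ vectors, where Algorithm \ref{alg:old} stores a constant number. This paper does not decide whether that memory is necessary, or whether $5/4$ is the best possible exponent.

\begin{thebibliography}{99}
\bibitem{YN16} H. Yu and M. J. Neely, ``A primal-dual type algorithm with the $O(1/t)$ convergence rate for large scale constrained convex programs,'' arXiv:1604.02216, 2016.
\bibitem{Xu21} Y. Xu, ``First-order methods for constrained convex programming based on linearized augmented Lagrangian function,'' \emph{INFORMS J. Optim.}, vol. 3, 2021.
\bibitem{HA21} E. Y. Hamedani and N. S. Aybat, ``A primal-dual algorithm with line search for general convex-concave saddle point problems,'' \emph{SIAM J. Optim.}, vol. 31, 2021.
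\bibitem{BDL23} D. Boob, Q. Deng, and G. Lan, ``Stochastic first-order methods for convex and nonconvex functional constrained optimization,'' \emph{Math. Program.}, vol. 197, 2023.
\bibitem{ZL22} Z. Zhang and G. Lan, ``Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization,'' arXiv:2210.05807, 2022, revised 2026.
\bibitem{Xu22} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\bibitem{OX21} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, vol. 185, 2021.
\bibitem{KOS25} I. Karmarkar, L. O'Carroll, and A. Sidford, ``Solving zero-sum games with fewer matrix-vector products,'' arXiv:2509.04426, 2025.
\bibitem{KOS26} I. Karmarkar, L. O'Carroll, and A. Sidford, ``Solving matrix games with near-optimal matvec complexity,'' arXiv:2601.02347, 2026.
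\bibitem{KS24} G. Kornowski and O. Shamir, ``The oracle complexity of simplex-based matrix games,'' arXiv:2412.06990, 2024.
\bibitem{BGMM26} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio, and M. Molina, ``The first-order oracle complexity of Lipschitz convex optimization in nondual settings,'' arXiv:2609.20687, 2026.
\bibitem{Ou26} Y. Ouyang, ``An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball,'' arXiv:2609.10314, 2026.
\bibitem{Lo26} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, ``The complexity of convex optimization with mismatched geometry,'' arXiv:2609.32910, 2026.
\bibitem{Ne05} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol. 103, 2005.
\bibitem{Ts08} P. Tseng, ``On accelerated proximal gradient methods for convex-concave optimization,'' manuscript, 2008.
\bibitem{Ro76} R. T. Rockafellar, ``Augmented Lagrangians and applications of the proximal point algorithm in convex programming,'' \emph{Math. Oper. Res.}, vol. 1, 1976.
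\bibitem{SS99} M. V. Solodov and B. F. Svaiter, ``A hybrid projection-proximal point algorithm,'' \emph{J. Convex Anal.}, vol. 6, 1999.
\bibitem{NOR10} A. Nemirovski, S. Onn, and U. G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol. 35, 2010.
\bibitem{TKE88} S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, ``The method of inscribed ellipsoids,'' \emph{Soviet Math. Dokl.}, vol. 37, 1988.
\bibitem{CP15} M. B. Cohen and R. Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{Proc. STOC}, 2015.
\bibitem{LS19} Y. T. Lee and A. Sidford, ``Solving linear programs with $\sqrt{\text{rank}}$ linear system solves,'' arXiv:1910.08033, 2019.
\bibitem{LM15} S. Lovett and R. Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol. 44, 2015.
\bibitem{Be99} D. P. Bertsekas, \emph{Nonlinear Programming}, 2nd ed. Athena Scientific, 1999.
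\bibitem{Ba98} F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol. 134, 1998.
\bibitem{Br84} P. Brucker, ``An $O(n)$ algorithm for quadratic knapsack problems,'' \emph{Oper. Res. Lett.}, vol. 3, 1984.
\bibitem{JV01} K. Jain and V. V. Vazirani, ``Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation,'' \emph{J. ACM}, vol. 48, 2001.
\end{thebibliography}

\end{document}
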